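# Multi-Objective Generalized Linear Bandits with Scalar Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-objective generalized linear bandits, a learner observes a vector of $m$ rewards in each round and is evaluated by its Pareto regret. We ask whether it needs to see the vector. Suppose that it observes one number, such as a weighted average of the rewards or a single unlabeled coordinate. Maximizing this number can force nearly linear regret, even with two objectives on a Euclidean ball. Nevertheless, we prove that on every convex arm set in $\mathbb R^d$ the same feedback suffices for $\tilde O(d^3\sqrt T)$ Pareto regret over $T$ rounds. The bound does not depend on $m$, and the learner knows neither the weights, nor the link functions, nor $m$. The main tool is an exploration theorem for functions that increase along an unknown cone. Convexity plays no role under vector feedback, but here it cannot be dropped: on a union of two balls, two objectives force Pareto regret $\Omega(T^{1-8/(d+12)})$.

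## 1 Introduction

Many sequential decisions are judged by several criteria at once. Multi-objective bandits [Drugan and Nowé, 2013] model this by giving each arm a reward vector. The standard metric is the Pareto regret, which charges the learner for the amount by which another arm improves on its choice in all objectives simultaneously.

Lu et al. [2019] introduced multi-objective generalized linear bandits (MOGLB). An arm is a vector $x\in\mathbb R^d$, and its $i$-th reward has mean $\mu_i(\theta_i^\top x)$ for an increasing link function $\mu_i$. Their algorithm estimates each $\theta_i$ from its own coordinate of the reward vector, and attains $\tilde O(d\sqrt T)$ Pareto regret on arbitrary arm sets.

Separate coordinates are not always available. The objectives may be the users of a service that records clicks without recording who clicked. The learner then sees a scalar with mean
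$$F(x)=\sum_{i=1}^m\pi_i\,\mu_i(\theta_i^\top x)\tag{1}$$
for unknown weights $\pi_i$. Such a scalar is also all that is used by the scalarized UCB baseline in the experiments of Lu et al. *Is $\sqrt T$ Pareto regret still possible with this feedback?*

For linear links it is enough to maximize $F$. For nonlinear links, $F$ is a two-layer network of arbitrary width, and its maximum can be hidden in an exponentially small region. Averaged gradients of $F$ offer another route, because they are nonnegative combinations of the $\theta_i$ and so provide valid linear scalarizations. However, the combination depends on where the learner samples. Whenever it concentrates on promising arms, the vector that it was estimating changes.

We show that the answer depends on the shape of the arm set. On every convex set, $\tilde O(d^3\sqrt T)$ Pareto regret is achievable for any number of objectives. On a union of two convex sets, the Pareto regret can be nearly linear, even for known logistic links. To our knowledge, these are the first results for MOGLB with this feedback. They concern statistical complexity: our algorithm is explicit, but it is not computationally efficient.

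## 2 Related Work

We review the two closest lines of research and then the sources of our tools.

### 2.1 Multi-Objective Bandits

Pareto regret has been studied for finitely many arms [Drugan and Nowé, 2013; Guan and Xu, 2026], under similarity information [Turgay et al., 2018], and for generalized linear rewards [Lu et al., 2019]. These works observe the whole reward vector. Xue et al. [2026] compare vector feedback with coordinate feedback in identification problems. Their learner chooses the coordinate, so it can still estimate each objective. In our model the individual objectives are not identifiable in general.

### 2.2 Bandits with Nonlinear Rewards

Generalized linear bandits go back to Filippi et al. [2010]. Lattimore [2021] treats convex ridge losses, and Kang et al. [2025] treat an unknown increasing link with randomly drawn arms. In each case the reward depends on one linear index, whereas (1) mixes arbitrarily many conflicting indices.

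Closest in spirit is the work of Dong et al. [2021]. They show that global optimization of neural network bandits is statistically intractable, and seek local maxima instead, with guarantees that depend on the complexity of the network class. Our lower bounds build on their kind of instance, in which the reward is hidden in a spherical cap.

### 2.3 Information-Theoretic Exploration

Bounding regret by information gain is due to Russo and Van Roy [2016]. The optimization step of our algorithm follows Lattimore and György [2021] and Xu and Zeevi [2023]. Liu et al. [2025] show how to learn over groups of models and pay only for the number of groups, provided that the decision-estimation coefficient [Foster et al., 2021] of the convexified groups is small. Lemma 5 below is a version of this reduction.

Our contribution is to construct suitable groups, using a theorem of Talagrand [1990], and to bound their coefficient. Exploration at several scales was used for convex functions by Bubeck and Eldan [2016]. Our functions are neither convex nor concave, and the construction is different.

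## 3 MOGLB with Scalar Feedback

This section gives the notation, the model, the algorithm and the guarantees, in that order.

### 3.1 Notation

We write $\|\cdot\|$ for the Euclidean norm, $\mathcal B$ for the unit ball, and $s_+=\max\{s,0\}$. The derivative in direction $e$ is $\partial_e$. Logarithms are natural unless indicated, and $\tilde O$ hides logarithmic factors.

### 3.2 Learning Model

**Problem Formulation.** In round $t\le T$ the learner plays $x_t$ from a compact set $\mathcal X\subset\mathbb R^d$. It observes a scalar $\bar y_t$ whose mean, given the past and $x_t$, is $F(x_t)$. Here $F$ is defined by (1), and $\pi$ is a probability vector.

One example is $\bar y_t=\pi^\top y_t$, where $y_t$ is the reward vector. Another is *anonymous feedback*, in which $\bar y_t$ is a coordinate of $y_t$ whose index is drawn from $\pi$ and not revealed.

The following conditions are implied by those of Lu et al. [2019].

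**Assumption 1.** $\|\theta_i\|\le D$ for all $i$, and $\mathcal X\subset\mathcal B$.

**Assumption 2.** There are $0<\kappa\le L$ such that $\kappa(a-b)\le\mu_i(a)-\mu_i(b)\le L(a-b)$ for all $i$ and $-D\le b\le a\le D$.

**Assumption 3.** $|\bar y_t|\le R$, whichever arm is played.

The learner knows only $\mathcal X,T,D,\kappa,L$ and $R$.

**Performance Metric.** We keep the usual metric.

**Definition 1 (Pareto regret).** The Pareto suboptimality gap and the Pareto regret are
$$\Delta(x)=\max_{x'\in\mathcal X}\min_{i\le m}\big[\mu_i(\theta_i^\top x')-\mu_i(\theta_i^\top x)\big],\qquad PR(T)=\sum_{t=1}^T\Delta(x_t).$$

### 3.3 Algorithm

The algorithm estimates neither the $\theta_i$ nor $F$. Its hypotheses are lower bounds on the increments of $F$. Put $G=4LD$.

**Definition 2 (Minorant).** A minorant is a concave, positively homogeneous, $G$-Lipschitz function $\psi:\mathbb R^d\to\mathbb R$. Its model class and surrogate gap are
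$$\mathcal F_\psi=\{f:\mathcal X\to[-R,R]\;:\;f(x')-f(x)\ge\psi(x'-x)\text{ for all }x,x'\in\mathcal X\},$$
$$\Delta_\psi(x)=\max_{x'\in\mathcal X}\psi(x'-x).$$

The class $\mathcal F_\psi$ is convex, and its members are $G$-Lipschitz. The function $\Delta_\psi$ is $G$-Lipschitz, with values in $[0,2G]$. If $\mathcal X$ is convex, then $\Delta_\psi$ is concave, being a partial maximum of a jointly concave function.

We use a finite family of minorants. Let
$$\delta=\min\{LD,R\}/T,\qquad M=\lceil C_0(L/\kappa)^2d\log(2d)\rceil,$$
where $C_0$ is the universal constant in Talagrand's theorem (Section 4.2). Let $\mathcal V$ be a smallest $\delta/(M+1)$-net of the ball of radius $LD$. Let $\Psi$ consist of those functions
$$\psi(z)=v_0^\top z-\sum_{j=1}^M|v_j^\top z|-\delta\|z\|,\qquad v_0,\dots,v_M\in\mathcal V,\tag{2}$$
that are $G$-Lipschitz. The volumetric bound on nets gives
$$\log|\Psi|\le H:=(M+1)\,d\,\log\frac{3(M+1)LD}{\delta}.$$

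The remaining parameters are
$$\varepsilon=\min\Big\{G,\,R\sqrt{dH/T}\Big\},\quad \ell=\log\frac{4G}{\varepsilon},\quad P=36(d\ell)^{3/2},\quad\gamma=\frac{4096R^2dP}{\varepsilon}.$$
Let $\mathcal A\subset\mathcal X$ be a finite $\varepsilon/(64G\sqrt d)$-net of $\mathcal X$.

The learner maintains a distribution $q_t$ on $\Psi$. In each round it chooses a distribution $p$ on $\mathcal A$, and an update rule consisting of distributions $Q(\cdot\mid x,o)\ge q_t/2$ on $\Psi$ for $x\in\mathcal A$ and $o\in\{0,1\}$. They must satisfy
$$\mathbb E\left[\Delta_\psi(x)-\gamma\log\frac{Q(\psi\mid x,o)}{q_t(\psi)}\right]\le4\ell P\varepsilon\qquad\text{for all }\psi\in\Psi,\ f\in\mathcal F_\psi,\tag{3}$$
where $x\sim p$ and $o\sim\mathrm{Ber}\big(\frac12+\frac{f(x)}{2R}\big)$.

**Algorithm 1.** Let $q_1$ be uniform on $\Psi$. For $t=1,\dots,T$:

1. Find $(p,Q)$ satisfying (3).
2. Play $x_t\sim p$ and observe $\bar y_t$.
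3. Draw $o_t\sim\mathrm{Ber}\big(\frac12+\frac{\bar y_t}{2R}\big)$.
4. Set $q_{t+1}=Q(\cdot\mid x_t,o_t)$.

### 3.4 Theoretical Guarantees

Step 1 is feasible because of the following exploration theorem. For any reference function it gives one distribution on which every model either has a small gap or visibly differs from the reference.

**Theorem 1.** *Let $\mathcal X$ be convex and let $\bar f:\mathcal X\to\mathbb R$ be $G$-Lipschitz. There is a distribution $p$ on $\mathcal X$ such that, for every minorant $\psi$ and every $f\in\mathcal F_\psi$,*
$$\mathbb E_p\Delta_\psi\le2\ell P\varepsilon+\frac{512\,dP}{\varepsilon}\,\mathbb E_p(f-\bar f)^2 .$$

The proof uses a smooth distribution on the ball (Lemma 1) and a slowly moving chain of ellipsoids (Lemma 2), each of which tests its own center (Lemma 3). Theorem 1 leads to our main bound.

**Theorem 2.** *If $\mathcal X$ is convex, then Algorithm 1 is well defined and, for a universal constant $C$,*
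$$\mathbb E\,PR(T)\le C\,\frac L\kappa\,R\,d^2\ell^{5/2}\sqrt{HT}=\tilde O\big((L/\kappa)^2R\,d^3\sqrt T\big).$$

**Remark.** The bound has no dependence on $m$, even in the logarithms. The order $\sqrt T$ is optimal, since the model contains linear bandits [Dani et al., 2008].

Finally, we show that convexity cannot be dropped, and that Theorem 2 cannot be obtained by maximizing $F$. For $k\ge2$ and $d=2k+2$, consider the two $k$-dimensional balls
$$\mathcal X_+=\{(u,1,0,0)/\sqrt2\},\qquad\mathcal X_-=\{(0,0,u,1)/\sqrt2\},\qquad u\in\mathbb R^k,\ \|u\|\le1 .$$

**Theorem 3.** *The following hold for Bernoulli rewards and anonymous feedback, even if the learner is told the weights and links. The quantities $D,\kappa,L,R$ and $c>0$ are universal constants.*

*(a) There are two fixed continuously differentiable links such that, for all $k$ and $T$, every learner on $\mathcal X_+\cup\mathcal X_-$ has $\mathbb E\,PR(T)\ge cT^{1-8/(d+12)}$ on some instance with $m=2$.*

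*(b) For the same links, every learner on the convex set $\mathcal X_+$ has $\mathbb E\sum_t(\max F-F(x_t))\ge cT^{1-8/(d+12)}$ on some instance with $m=2$.*

*(c) Let all links be logistic and fix an integer $b\ge2$. For infinitely many $T$ there are $m\le\log T$ and $d\le(\log T)^{2b+2}$ such that every learner on $\mathcal X_+\cup\mathcal X_-$ has $\mathbb E\,PR(T)\ge cT^{1-1/b}$ on some instance.*

**Remark.** The bound in (a) is linear in $T$ once $d\ge\log T$. In (c), the Pareto regret falls to $\sqrt T\,\mathrm{polylog}\,T$ if the reward vector is revealed [Lu et al., 2019]. By Theorem 2, it also does so if the arm set is replaced by its convex hull.

## 4 Analysis

We prove the three theorems in order.

### 4.1 Proof of Theorem 1

The claim is trivial if $\mathcal X$ is a point. Otherwise we work in the affine hull of $\mathcal X$. Since the bound increases with $d$, we may assume that $\mathcal X$ has nonempty interior. Note that $\ell>1$.

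Let $U$ have density $\rho(u)\propto(1-\|u\|^2)^{d+1}$ on $\mathcal B$, and put
$$\xi(u)=d+u^\top\nabla\log\rho(u)=d-(2d+2)\frac{\|u\|^2}{1-\|u\|^2}\le d .$$
Because $\rho$ vanishes on the sphere, integration by parts against a Lipschitz function produces no boundary term.

**Lemma 1.** *For every unit vector $e$, we have $\mathbb E(\partial_e\log\rho(U))^2\le10d$. Moreover, $\Pr(\xi(U)>7\sqrt{d\ell})\le2\exp(-\ell)$.*

*Proof.* The variable $\|U\|^2$ has law $\mathrm{Beta}(d/2,d+2)$. Hence $\|U\|^2/(1-\|U\|^2)$ is distributed as $Y/Z$, for independent $Y\sim\chi^2_d$ and $Z\sim\chi^2_{2d+4}$. By rotational symmetry,
$$\mathbb E(\partial_e\log\rho)^2=\frac{4(d+1)^2}{d}\,\mathbb E\Big[\frac YZ+\frac{Y^2}{Z^2}\Big]=2(d+1)+\frac{(d+1)(d+2)}d\le10d .$$

If $\ell>d$, the second claim follows from $\xi\le d$. Otherwise, the chi-square bounds of Laurent and Massart [2000] show that, with probability at least $1-2\exp(-\ell)$,
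$$Y\ge d-2\sqrt{d\ell},\qquad Z\le2d+4+2\sqrt{(2d+4)\ell}+2\ell\le(2d+2)\big(1+5\sqrt{\ell/d}\big).$$
On this event, $\xi\le d-Y/(1+5\sqrt{\ell/d})\le7\sqrt{d\ell}$. ∎

We now construct the ellipsoids, using only $\bar f$. Let $\bar x$ maximize $\bar f$, and put $h=\bar f(\bar x)-\bar f$, so that $0\le h\le2G$. Let $\mathcal E$ be the set of pairs $(c,A)$ with $A$ invertible and $c+A\mathcal B\subset\mathcal X$. Choose $(c_*,A_*)\in\mathcal E$ maximizing $|\det A|$, and define
$$V(A)=\log\frac{|\det A_*|}{|\det A|}\ge0,\qquad\Lambda_j=2^j\varepsilon,\qquad J=\lceil\log_2(G/\varepsilon)\rceil .$$

Set $\eta=\exp(-\ell)=\varepsilon/(4G)$ and $c_{-1}=(1-\eta)\bar x+\eta c_*$. For $j=0,\dots,J$, let $(c_j,A_j,\alpha_j)$ minimize
$$\Phi_j(c,A,\alpha)=\frac{\mathbb E\,h(c+AU)}{\Lambda_j}+V(A)+4d\ell\,\alpha\tag{4}$$
subject to
$$(c,A)\in\mathcal E,\qquad\alpha\in[0,1],\qquad c\in(1-\alpha)c_{j-1}+\alpha\mathcal X .$$
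A minimizer exists because the sublevel sets are compact. Let $p_j$ be the law of $c_j+A_jU$.

**Lemma 2.** *For every $j$, we have $\mathbb E_{p_j}h\le2d\ell\Lambda_j$. For every minorant $\psi$ and $0\le i\le j\le J$, we have $\Delta_\psi(c_i)\le2\Delta_\psi(c_j)$.*

*Proof.* Write $\Phi_j^*$ for the minimum of (4). The triple $(c_{-1},\eta A_*,0)$ is feasible at level $0$. Its ellipsoid lies within distance $2\eta$ of $\bar x$, so $h\le\varepsilon/2$ on it. Thus $\Phi_0^*\le\frac12+d\ell\le2d\ell$.

The triple $(c_j,A_j,0)$ is feasible at level $j+1$, which gives $\Phi_{j+1}^*\le\Phi_j^*-4d\ell\alpha_j$. All terms in (4) are nonnegative. The first claim follows, and so does $\sum_{j=0}^J\alpha_j\le\frac12$.

Since $\Delta_\psi$ is concave and nonnegative, $\Delta_\psi(c_j)\ge(1-\alpha_j)\Delta_\psi(c_{j-1})$. The second claim follows from $\prod_j(1-\alpha_j)\ge\frac12$. ∎

The next lemma is the central step. If the center of an ellipsoid is dominated, stretching the ellipsoid toward the dominating arm is attractive under $f$. By optimality it is not attractive under $\bar f$, so the two functions must differ on the ellipsoid.

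**Lemma 3.** *If $f\in\mathcal F_\psi$ and $\Delta_\psi(c_j)>P\Lambda_j$, then $\mathbb E_{p_j}(f-\bar f)^2\ge\Lambda_j^2/(64d)$.*

*Proof.* Write $c,A,\alpha,\Lambda$ for the quantities at level $j$. Choose $z$ with $c+z\in\mathcal X$ and $\psi(z)>P\Lambda$. Write $z=rAe$ with $r>0$ and $\|e\|=1$. Put $w(u)=(1+e^\top u)/2$, which lies in $[0,1]$ on $\mathcal B$.

For small $s\ge0$, define
$$c(s)=c+\frac s2z,\qquad A(s)=A\Big[(1-s)I+\frac{sr}2ee^\top\Big],\qquad\alpha(s)=\alpha+\frac s2(1-\alpha).$$
This triple is feasible. Indeed, for $u\in\mathcal B$,
$$c(s)+A(s)u=(1-s)(c+Au)+s\big(c+w(u)z\big)\in\mathcal X,$$
and $c(s)=(1-\frac s2)c+\frac s2(c+z)$ belongs to $(1-\alpha(s))c_{j-1}+\alpha(s)\mathcal X$.

Let $g(u)=h(c+Au)$. By Rademacher's theorem and dominated convergence, (4) has a right derivative along this path at $s=0$. Optimality gives
$$0\le\frac{-\mathbb E[U^\top\nabla g]+r\,\mathbb E[w\,\partial_eg]}{\Lambda}+\Big(d-\frac r2\Big)+2d\ell .\tag{5}$$
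Integration by parts and Lemmas 1 and 2 show that
$$-\mathbb E[U^\top\nabla g]=\mathbb E[g\,\xi]\le7\sqrt{d\ell}\cdot2d\ell\Lambda+2Gd\cdot2\eta\le15(d\ell)^{3/2}\Lambda .$$
Since $d+2d\ell\le3(d\ell)^{3/2}$, inequality (5) yields
$$r\,\mathbb E[w\,\partial_eg]\ge\Lambda(r-P)/2 .\tag{6}$$

On the other hand, $f(x+sz)-f(x)\ge s\psi(z)$ whenever $s\ge0$ and both points lie in $\mathcal X$. So the function $\tilde f(u)=f(c+Au)$ satisfies $r\,\partial_e\tilde f\ge P\Lambda$ almost everywhere. As $w\ge0$ and $\mathbb Ew=\frac12$,
$$r\,\mathbb E[w\,\partial_e\tilde f]\ge P\Lambda/2 .\tag{7}$$

The function $\varphi(u)=(f-\bar f)(c+Au)$ differs from $\tilde f+g$ by a constant. We add (6) and (7), divide by $r$, and integrate by parts:
$$\frac\Lambda2\le\mathbb E[w\,\partial_e\varphi]=-\mathbb E\Big[\varphi\Big(\frac12+w\,\partial_e\log\rho\Big)\Big]\le\Big(\frac12+\sqrt{10d}\Big)\sqrt{\mathbb E\varphi^2}.$$
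The last step uses Cauchy–Schwarz and Lemma 1. Since $\frac12+\sqrt{10d}\le4\sqrt d$, the lemma follows. ∎

To finish the proof of Theorem 1, take the mixture $p=\sum_{j=0}^J\omega_jp_j$ with $\omega_j\propto2^{-j}$. Then $2^{-j-1}\le\omega_j\le2^{-j}$. By concavity,
$$\mathbb E_p\Delta_\psi\le\sum_j\omega_j\Delta_\psi(c_j).$$

Call $j$ bad if $\Delta_\psi(c_j)>P\Lambda_j$. The other indices contribute at most $(J+1)P\varepsilon\le2\ell P\varepsilon$ to the sum. The index $J$ is not bad, because $\Delta_\psi\le2G\le P\Lambda_J$.

If bad indices exist, let $k<J$ be the largest. By Lemma 2, their total contribution is at most $2\Delta_\psi(c_{k+1})\le4P\Lambda_k$. By Lemma 3,
$$\mathbb E_p(f-\bar f)^2\ge2^{-k-1}\frac{\Lambda_k^2}{64d}=\frac{\varepsilon\Lambda_k}{128d}.$$
Hence $4P\Lambda_k\le(512dP/\varepsilon)\,\mathbb E_p(f-\bar f)^2$, as required. ∎

### 4.2 Proof of Theorem 2

We first show that $\Psi$ covers every instance, however large $m$ is. We use the following theorem of Talagrand [1990]: there is a universal constant $C_0$ such that, for $\tau\in(0,1]$, every subspace of $L_1$ of dimension at most $d$ embeds linearly into $\ell_1^M$ with distortion at most $1+\tau$, whenever $M\ge C_0\tau^{-2}d\log(2d)$.

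**Lemma 4.** *For every instance there is $\psi\in\Psi$ such that $F\in\mathcal F_\psi$ and*
$$\Delta(x)\le\frac{2L}\kappa\big(\Delta_\psi(x)+4\delta\big)\qquad\text{for all }x\in\mathcal X .$$

*Proof.* Put $\bar\theta=\sum_i\pi_i\theta_i$ and $N(z)=\sum_i\pi_i|\theta_i^\top z|$. Apply Talagrand's theorem with $\tau=\kappa/L$ to the range of the map $z\mapsto(\pi_i\theta_i^\top z)_{i\le m}$. This gives vectors $a_1,\dots,a_M$ with
$$N(z)\le\sum_j|a_j^\top z|\le(1+\kappa/L)N(z)\le2D\|z\|.\tag{8}$$
Define
$$\psi^\circ(z)=\frac{L+\kappa}2\,\bar\theta^\top z-\frac{L-\kappa}2\sum_j|a_j^\top z| .$$
For $z=x'-x$, Assumption 2 and (8) give
$$F(x')-F(x)\ge\frac{L+\kappa}2\,\bar\theta^\top z-\frac{L-\kappa}2N(z)\ge\psi^\circ(z).$$

The vectors $\frac{L+\kappa}2\bar\theta$ and $\frac{L-\kappa}2a_j$ have norm at most $LD$. Round them to $\mathcal V$ and form $\psi$ as in (2). Then
$$\psi^\circ(z)-2\delta\|z\|\le\psi(z)\le\psi^\circ(z).$$
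By (8), the Lipschitz constant of $\psi$ is at most $2LD+2\delta\le G$. Thus $\psi\in\Psi$ and $F\in\mathcal F_\psi$.

Now suppose that $\Delta(x)>0$ is attained at $x'=x+z$. Then $\theta_i^\top z\ge\Delta(x)/L$ for all $i$, so $N(z)=\bar\theta^\top z\ge\Delta(x)/L$. By (8),
$$\psi^\circ(z)\ge\Big(\kappa-\frac{\kappa(L-\kappa)}{2L}\Big)N(z)\ge\frac{\kappa}{2L}\Delta(x).$$
Since $\|z\|\le2$, we have $\Delta_\psi(x)\ge\psi^\circ(z)-4\delta$, which finishes the proof. ∎

**Lemma 5.** *If $\mathcal X$ is convex and $q_t$ has full support, then (3) has a solution.*

*Proof.* Use the variables $p(x)$ and $p(x)Q(\psi\mid x,o)$, which range over a compact convex set. The left side of (3) is convex in them, by joint convexity of $(a,b)\mapsto a\log(a/b)$. It is continuous, including where $p(x)=0$, because $q_t/2\le Q\le1$. By the minimax theorem and compactness, it suffices to satisfy (3) on average under an arbitrary finitely supported prior $\nu$ on pairs $(\psi,f)$ with $f\in\mathcal F_\psi$.

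Put $f_\psi=\mathbb E_\nu[f\mid\psi]$ and $\bar f=\mathbb E_\nu f$. Then $f_\psi\in\mathcal F_\psi$ by convexity, and $\bar f$ is $G$-Lipschitz. Take the distribution given by Theorem 1 and round it to $\mathcal A$, obtaining $p$.

Rounding changes $\Delta_\psi$ by at most $\varepsilon$. The value of $(f_\psi-\bar f)^2$ before rounding is at most twice its value afterwards, plus $\varepsilon^2/(512d)$. Therefore
$$\mathbb E_p\Delta_\psi\le4\ell P\varepsilon+\frac{1024\,dP}\varepsilon\,\mathbb E_p(f_\psi-\bar f)^2 .\tag{9}$$

Let $Q(\cdot\mid x,o)$ be the average of $q_t$ and the posterior law $\nu(\cdot\mid x,o)$ of $\psi$. Then
$$\mathbb E\log\frac{Q(\psi\mid x,o)}{q_t(\psi)}\ge\frac12\,\mathbb E\log\frac{\nu(\psi\mid x,o)}{q_t(\psi)}\ge\frac12I(\psi;o\mid x)\ge\frac{\mathbb E_\nu\mathbb E_p(f_\psi-\bar f)^2}{4R^2},$$
where $I$ denotes mutual information. The three steps use concavity of the logarithm, nonnegativity of relative entropy, and Pinsker's inequality. Since $\gamma/(4R^2)=1024dP/\varepsilon$, averaging (9) over $\nu$ completes the proof. ∎

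Because $q_{t+1}\ge q_t/2$, Lemma 5 applies in every round. If $\varepsilon=G$, then $PR(T)\le GT\le R\sqrt{dHT}$ and the theorem holds.

Otherwise $\varepsilon=R\sqrt{dH/T}$. Take $\psi$ from Lemma 4. Given the past and $x_t$, the bit $o_t$ has mean $\frac12+\frac{F(x_t)}{2R}$. We may therefore sum (3) over $t$ with $f=F$. The logarithms telescope, and
$$\mathbb E\sum_{t=1}^T\Delta_\psi(x_t)\le4\ell P\varepsilon T+\gamma\log|\Psi|\le(4\ell+4096)\,P\,R\sqrt{dHT}.$$
Lemma 4 and $\delta T\le R$ now give Theorem 2. ∎

### 4.3 Proof of Theorem 3

We hide a bump of $F$ on one ball, and make an arm inside the bump dominate the whole of the other ball. Until it finds the bump, the learner cannot tell which ball is dominated.

Throughout, $D=3$, $R=1$, and $v$ is uniform on the unit sphere of $\mathbb R^k$. We use the standard cap bound
$$\Pr(|v^\top u|>s)\le(1-s^2)^{(k-1)/2}\qquad(\|u\|\le1,\ 0\le s\le1).\tag{10}$$

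**Lemma 6.** *Let the links map $[-3,3]$ into $[0,1]$, satisfy Assumption 2, and have $\mu_i(0)=\frac12$. For numbers $a_i,b_i\in[-1,1]$, put*
$$\phi(s)=\sum_i\pi_i\mu_i(a_is+b_i)-\tfrac12 .$$
*Suppose that $|\phi|\le\frac14$ on $[-1,1]$, and that some $s_0\in[-1,1]$ has $\phi(s_0)=\Lambda>0$ and $\max_i|a_is_0+b_i|\le\frac12$. Suppose also that*
$$T\sup_{\|u\|\le1}\mathbb E_v\,\phi(v^\top u)^2\le\tfrac1{32}.\tag{11}$$
*Then every learner on $\mathcal X_+\cup\mathcal X_-$ has $\mathbb E\,PR(T)\ge\kappa\Lambda T/(4L)$ on some instance.*

*Proof.* By continuity there is $\beta\in(0,\frac12]$ such that the numbers $c_i=a_is_0+b_i-\beta$ satisfy $\sum_i\pi_i\mu_i(c_i)=\frac12$. Assumption 2 gives $\beta\ge\Lambda/L$.

Let $\mathbb P_0$ be the law of the interaction when all observations are fair coins. By symmetry, we may assume that under $\mathbb P_0$ the learner plays in $\mathcal X_-$ at least $T/2$ times in expectation. Let $\mathbb P_v$ be the law under the instance
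$$\theta_i=\sqrt2\,(a_iv,\ b_i,\ 0,\ c_i),$$
for which $\|\theta_i\|\le\sqrt6$.

In this instance $F=\frac12$ on $\mathcal X_-$, and $F=\frac12+\phi(v^\top u)$ on $\mathcal X_+$. The arm $u=s_0v$ of $\mathcal X_+$ exceeds every arm of $\mathcal X_-$ by $\beta$ in every linear index. Hence $\Delta\ge\kappa\Lambda/L$ on $\mathcal X_-$.

For $|a|\le\frac14$ we have $\mathrm{KL}(\mathrm{Ber}(\frac12)\,\|\,\mathrm{Ber}(\frac12+a))\le4a^2$. The chain rule and (11) give $\mathbb E_v\mathrm{KL}(\mathbb P_0\|\mathbb P_v)\le\frac18$. By the inequalities of Pinsker and Jensen,
$$\mathbb E_v\mathrm{TV}(\mathbb P_0,\mathbb P_v)\le\tfrac14 .\tag{12}$$
So for some $v$, the learner plays in $\mathcal X_-$ at least $T/4$ times in expectation under $\mathbb P_v$. ∎

**Part (a).** Take $\pi=(\frac12,\frac12)$ and
$$\mu_1(s)=\frac12+\frac{s+s_+^2}{40},\qquad\mu_2(s)=\frac12+\frac s{40},$$
so that $\kappa=1/40$ and $L=7/40$. Let $r=\frac12T^{-2/(k+7)}$, $(a_1,b_1)=(1,r-1)$ and $(a_2,b_2)=(-1,1-r)$. Then $\phi(s)=(s-1+r)_+^2/80$. With $s_0=1$,
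$$\Lambda=\frac{r^2}{80}=\frac{T^{-8/(d+12)}}{320}.$$
By (10),
$$T\,\mathbb E_v\phi(v^\top u)^2\le T\Lambda^2(2r)^{(k-1)/2}=320^{-2}.$$
Lemma 6 proves the claim.

**Part (b).** Restrict the same instances to $\mathcal X_+$. Inequality (12) still holds. An arm with $v^\top u\le0$ has $\max F-F=\Lambda$. Under $\mathbb P_0$, such arms are played at least $T/2$ times on average over $v$. By (12), they are played at least $T/4$ times on average under $\mathbb P_v$. Thus some instance has regret at least $\Lambda T/4$ with respect to $F$.

**Part (c).** Let $\sigma(s)=1/(1+\exp(-s))$, so that $\kappa=\sigma'(3)$ and $L=\frac14$. For a large odd integer $n$, use objectives $i=0,\dots,n$ with
$$\pi_i=2^{-n}\binom ni,\qquad a_i=(-1)^i\frac in,\qquad b_i=0 .$$
On $[-1,1]$ we have $|\phi|\le\sigma(1)-\frac12<\frac14$. Since $\sigma-\frac12$ is odd, $\phi$ is an $n$-th finite difference:
$$\phi(s)=2^{-n}\sum_{i=0}^n(-1)^i\binom ni\sigma\Big(\frac{is}n\Big)=\Big(\frac{-s}{2n}\Big)^n\sigma^{(n)}(\zeta)$$
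for some $\zeta$ between $0$ and $s$.

The partial fraction expansion of $\sigma$ gives
$$\sigma^{(n)}(\zeta)=-n!\sum_{j\in2\mathbb Z+1}(\zeta-\mathrm i\pi j)^{-n-1}.$$
Thus $|\sigma^{(n)}|\le n!$ on the real line, and $|\phi(s)|\le|s|^n$.

If $|\zeta|\le1/(2n)$, every term of the series has argument within $1/\pi$ of that of $(-1)^{(n+1)/2}$. Keeping the terms $j=\pm1$ shows that $|\sigma^{(n)}(\zeta)|\ge n!\,4^{-n-1}$. As $\phi$ is odd, one of the points $s_0=\pm1/(2n)$ satisfies
$$\Lambda=\phi(s_0)\ge(4n^2)^{-n}\,n!\,4^{-n-1}\ge n^{-2n}$$
for large $n$.

Take $k=n^{2b+2}$ and $T=\lfloor n^{2bn}/64\rfloor$. Splitting at $|v^\top u|=n^{-b}$ and using (10), we obtain for large $n$
$$\mathbb E_v\phi(v^\top u)^2\le n^{-2bn}+\exp\big(-(n^2-1)/2\big)\le2n^{-2bn}.$$
So (11) holds, and Lemma 6 gives
$$\mathbb E\,PR(T)\ge\frac{\kappa}{4L}n^{-2n}T\ge cT^{1-1/b}.$$
Finally, $m=n+1\le\log T$ and $d=2k+2\le(\log T)^{2b+2}$ for large $n$. ∎

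## 5 Conclusion and Future Work

On convex arm sets, one scalar per round is enough for $\tilde O(d^3\sqrt T)$ Pareto regret in MOGLB, for any number of objectives and with unknown links. This holds although the scalar itself cannot be maximized at a comparable rate. On a union of two balls, losing the reward vector raises the Pareto regret from order $\sqrt T$ to nearly $T$. The vector also remains necessary for fairness across the Pareto front, since with identity links $F$ reveals only $\sum_i\pi_i\theta_i$.

Two questions remain. We have not determined the optimal power of $d$, which lies between $1$ and $3$. We also do not know whether $\mathrm{poly}(d)\sqrt T$ Pareto regret can be attained in polynomial time.
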